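# A short proof for wavelet thresholding with random uniform design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Brown (1999) showed that in Gaussian regression with independent uniform design points, universal wavelet thresholding of the ordered responses has risk of order at most $(\log n/n)^{2\alpha/(1+2\alpha)}$ over Hölder classes. Here $\frac12\leqslant\alpha\leqslant r$, and $r$ is the number of vanishing moments of the compactly supported wavelet. We give a short, self-contained proof. One calculation bounds both the integrated risk and the risk at the design points. It covers nonperiodic functions, and it extends from soft to hard thresholding by one inequality.

## 1. Introduction

The VisuShrink estimator of Donoho and Johnstone (1994) thresholds the discrete wavelet transform of data observed on a regular grid. Irregular designs can be handled by modifying the estimator, as in Hall and Turlach (1997), Cai and Brown (1998) and Haris et al. (2018). Cai and Brown (1999) found that a random uniform design needs no modification. After the responses are sorted by their design points, VisuShrink is minimax up to a logarithmic factor over Hölder classes of smoothness between $\frac12$ and the number of vanishing moments. Porto et al. (2016) obtained a related result for correlated errors.

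The proof of Cai and Brown (1999) passes through an auxiliary equispaced sample and splits each empirical coefficient into four terms. It quotes four results: the decay of wavelet coefficients, a comparison of sampled values with scaling coefficients, the Beta law of order statistics, and an oracle bound for thresholding. The levels beyond the sampling resolution are bounded separately.

In this note we compare the estimator with the random function $g$ that the procedure would return if there were no noise and no thresholding. The empirical coefficients are exactly those of $g$ plus Gaussian noise, and the loss at the design points is exactly the squared distance to $g$. Since the scaling functions form a partition of unity, a single estimate of $g-f$ accounts for the random design, the discretization and the omitted fine levels. Of the four quoted results, only the decay estimate remains, and we prove it. The probability needed is a binomial variance and one Gaussian integral.

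The ingredients are classical, and the contribution is their combination into a short proof. The closest antecedent is Reiß (2008, Section 2), who views regression data as white noise observations of an isometric image of the sampled function. He also bounds the resulting error for step functions and fixed design, which is the Haar case of inequality (7) below. Deterministic analysis of soft thresholding goes back to Donoho (1995). Inequality (9) is the standard bound for its risk at zero (Donoho and Johnstone, 1994; Johnstone, 2019, Chapter 8). We handle the boundary by counting the wavelets that meet it, as is usual for jumps (cf. Cai and Brown, 1998).

Section 2 sets out the estimator and the theorem. Section 3 gives two approximation bounds, and Section 4 deduces the theorem from them.

## 2. Methodology

### 2.1. Wavelets

Let $\phi$ and $\psi$ be compactly supported orthonormal father and mother wavelets, with $\int\phi=1$ and $\int t^m\psi(t)\,dt=0$ for $m=0,\ldots,r-1$. Fix an integer $L$ such that both vanish outside $(-L,L)$. For $t\in[0,1]$ and $k=1,\ldots,2^j$, put

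$$\phi_{jk}(t)=2^{j/2}\sum_{l\in\mathbb Z}\phi(2^j(t-l)-k),$$

and define $\psi_{jk}$ in the same way. Norms and inner products are those of $L_2[0,1]$.

Call $(j,k)$ *interior* if the interval $I_{jk}=((k-L)2^{-j},(k+L)2^{-j})$ lies in $[0,1]$. In that case only the term $l=0$ contributes, and $\phi_{jk}$ and $\psi_{jk}$ vanish outside $I_{jk}$. At each level $j$, at most $2L$ pairs are not interior, and at most $2L$ of the $\phi_{jk}$ are nonzero at any given $t$.

Fix $j_0\geqslant0$ and let $n=2^J$ with $J>j_0$. List the father wavelets $\phi_{j_0k}$ and the mother wavelets $\psi_{jk}$, $j_0\leqslant j<J$, as $e_1,\ldots,e_n$. By construction, $\{e_\nu\}$ and $\{\phi_{Jk}\}$ are orthonormal bases of the same space $V_J$ (Daubechies, 1992, Section 9.3). The discrete wavelet transform is the orthogonal change-of-basis matrix $W$, with $W_{\nu k}=\langle e_\nu,\phi_{Jk}\rangle$.

### 2.2. The estimator

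The observations are

$$y_i=f(x_i)+\sigma z_i,\qquad i=1,\ldots,n,\tag{1}$$

where the $x_i$ are uniform on $[0,1]$, the $z_i$ are $N(0,1)$, all these variables are independent, and $\sigma>0$ is known. Write $x_{(1)}<\cdots<x_{(n)}$ for the ordered design points, and $y$ and $z$ for the vectors of responses and errors arranged in that order. The ordering is independent of the errors, so $z$ is a standard normal vector.

Put $\tilde\theta=n^{-1/2}Wy$ and $\lambda=\sigma\sqrt{2n^{-1}\log n}$. If $e_\nu$ is a father wavelet, let $\hat\theta_\nu=\tilde\theta_\nu$. For the mother wavelets, use one of the rules

$$\hat\theta_\nu=\operatorname{sgn}(\tilde\theta_\nu)(|\tilde\theta_\nu|-\lambda)_+\quad\text{(soft)},\qquad \hat\theta_\nu=\tilde\theta_\nu 1\{|\tilde\theta_\nu|>\lambda\}\quad\text{(hard)}.$$

The estimators of the function $f$ and of the vector $(f(x_{(k)}))_{k=1}^n$ are, respectively,

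$$\hat f=\sum_{\nu=1}^n\hat\theta_\nu e_\nu,\qquad \hat y=n^{1/2}W^{-1}\hat\theta.$$

Throughout, $C$ denotes a constant that may change from line to line and depends only on $\alpha$, $M$, $\sigma$, $j_0$ and the wavelets.

**Theorem 1** (Cai and Brown, 1999). *Assume model* (1), *with wavelets and $n=2^J$ as in Section* 2.1. *Let $\frac12\leqslant\alpha\leqslant r$ and $0<M<\infty$, and let $\Lambda^\alpha(M)$ be the Hölder class of Definition* 1 *below. Then, for either thresholding rule,*

$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f-f\|^2\leqslant C\left(\frac{\log n}{n}\right)^{2\alpha/(1+2\alpha)},\tag{2}$$

$$\sup_{f\in\Lambda^\alpha(M)}\frac1n\sum_{k=1}^nE\big(\hat y_k-f(x_{(k)})\big)^2\leqslant C\left(\frac{\log n}{n}\right)^{2\alpha/(1+2\alpha)}.\tag{3}$$

**Remark.** Functions in $\Lambda^\alpha(M)$ need not be periodic. A wavelet that wraps around the endpoints may therefore see a jump, and the usual decay estimate can fail for its coefficient. We use that estimate only for interior wavelets.

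## 3. Wavelet approximation

**Definition 1.** Let $m$ be the largest integer strictly less than $\alpha$. The class $\Lambda^\alpha(M)$ consists of the functions on $[0,1]$ that satisfy $|f^{(m)}(s)-f^{(m)}(t)|\leqslant M|s-t|^{\alpha-m}$ for all $s,t$ and, when $\alpha>1$, also $|f'|\leqslant M$.

From now on, fix $f\in\Lambda^\alpha(M)$ with $\frac12\leqslant\alpha\leqslant r$, and put $\rho=2\alpha/(1+2\alpha)<1$. The condition $\alpha\geqslant\frac12$ says that $\rho\leqslant\alpha$. Hence

$$|f(s)-f(t)|\leqslant M|s-t|^\rho,\qquad s,t\in[0,1].\tag{4}$$

Our first bound concerns the random function

$$g=n^{-1/2}\sum_{k=1}^nf(x_{(k)})\phi_{Jk}.\tag{5}$$

**Lemma 1.** *Under the assumptions of Theorem* 1, $E\|g-f\|^2\leqslant Cn^{-\rho}$.

**Proof.** Let $R_i$ be the rank of $x_i$. Given $x_i$, the variable $R_i-1$ is binomial with parameters $n-1$ and $x_i$, so

$$E\big((R_i-nx_i)^2\mid x_i\big)=(n-1)x_i(1-x_i)+(1-x_i)^2\leqslant n.$$

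Therefore

$$E\sum_k(x_{(k)}-k/n)^2=E\sum_i(x_i-R_i/n)^2\leqslant1.\tag{6}$$

Since $\langle1,\phi_{Jk}\rangle=n^{-1/2}$, the projection of the constant $1$ onto $V_J$ has norm one, and so equals $1$. That is, $n^{-1/2}\sum_k\phi_{Jk}=1$. Thus, for almost every $t$,

$$g(t)-f(t)=n^{-1/2}\sum_k\big(f(x_{(k)})-f(t)\big)\phi_{Jk}(t).$$

Put $d_k=|x_{(k)}-k/n|+L/n$ if $(J,k)$ is interior, and $d_k=1$ otherwise. Then $|x_{(k)}-t|\leqslant d_k$ wherever $\phi_{Jk}(t)\neq0$. The last sum has at most $2L$ nonzero terms, so the Cauchy–Schwarz inequality, (4) and $\|\phi_{Jk}\|=1$ give

$$\|g-f\|^2\leqslant 2LM^2\,\frac1n\sum_kd_k^{2\rho}.\tag{7}$$

By (6), $E\sum_kd_k^2\leqslant2+2L^2/n+2L\leqslant C$. By Jensen's inequality, the expectation of the right side of (7) is at most $2LM^2(n^{-1}E\sum_kd_k^2)^\rho\leqslant Cn^{-\rho}$. $\square$

The second bound says that $f$ has little energy on all but a few of the $e_\nu$. Let $N=(n/\log n)^{1/(1+2\alpha)}$, so that

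$$N\,\frac{\log n}{n}=N^{-2\alpha}=\left(\frac{\log n}{n}\right)^\rho.\tag{8}$$

Let $F$ be the set of indices $\nu$ for which $e_\nu=\psi_{jk}$ with $(j,k)$ interior and $2^j>N$.

**Lemma 2.** *Under the assumptions of Theorem* 1, $n-|F|\leqslant CN$ *and* $\sum_{\nu\in F}\langle f,e_\nu\rangle^2\leqslant CN^{-2\alpha}$.

**Proof.** Counting the father wavelets, the levels with $2^j\leqslant N$ and the pairs that are not interior gives $n-|F|\leqslant2^{j_0}+2N+2LJ\leqslant CN$.

For interior $(j,k)$, let $p$ be the Taylor polynomial of $f$ at $k2^{-j}$ of degree $m$. Then $|f-p|\leqslant M(L2^{-j})^\alpha$ on $I_{jk}$, and $\langle p,\psi_{jk}\rangle=0$ because $m<r$. Hence

$$\langle f,\psi_{jk}\rangle^2\leqslant\int_{I_{jk}}(f-p)^2\leqslant C2^{-j(1+2\alpha)}.$$

Summing over at most $2^j$ values of $k$, and then over the levels with $2^j>N$, gives the second assertion. $\square$

## 4. Proof

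We need one Gaussian integral. If $Z\sim N(0,1)$ and $\tau\geqslant0$, then $(u+\tau)^2\geqslant u^2+\tau^2$ for $u\geqslant0$, and so

$$E(|Z|-\tau)_+^2=\frac{2}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\tau)^2/2}\,du\leqslant e^{-\tau^2/2}.\tag{9}$$

**Proof of Theorem 1.** By the definition of $W$, we have $\hat f=n^{-1/2}\sum_k\hat y_k\phi_{Jk}$. Comparison with (5) shows that the risk in (3) equals $E\|\hat f-g\|^2$. Lemma 1 and the triangle inequality then show that (3) implies (2). So it suffices to prove

$$E\|\hat f-g\|^2\leqslant C(\log n/n)^\rho.\tag{10}$$

Put $\mu_\nu=\langle g,e_\nu\rangle$. Then $\|\hat f-g\|^2=\sum_\nu(\hat\theta_\nu-\mu_\nu)^2$ and $\tilde\theta_\nu=\mu_\nu+\zeta_\nu$, where $\zeta=\sigma n^{-1/2}Wz$ has $N(0,\sigma^2/n)$ coordinates.

Consider first the soft rule. It moves no coefficient by more than $\lambda$, so

$$|\hat\theta_\nu-\mu_\nu|\leqslant\lambda+|\zeta_\nu|.\tag{11}$$

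We use this for $\nu\notin F$. For $\nu\in F$ we use instead

$$|\hat\theta_\nu-\mu_\nu|\leqslant|\mu_\nu|+(|\mu_\nu+\zeta_\nu|-\lambda)_+\leqslant2|\mu_\nu|+(|\zeta_\nu|-\lambda)_+.\tag{12}$$

Square these bounds, sum, and apply (9) with $\tau=\sqrt{2\log n}$. The result is

$$E\|\hat f-g\|^2\leqslant2(n-|F|)\left(\lambda^2+\frac{\sigma^2}{n}\right)+8E\sum_{\nu\in F}\mu_\nu^2+\frac{2\sigma^2}{n}.\tag{13}$$

By Bessel's inequality,

$$\sum_{\nu\in F}\mu_\nu^2\leqslant2\sum_{\nu\in F}\langle f,e_\nu\rangle^2+2\|g-f\|^2.$$

Lemmas 1 and 2 therefore bound (13) by $C(Nn^{-1}\log n+N^{-2\alpha}+n^{-\rho})$, and (8) gives (10).

For the hard rule, (11) still holds. Put $c=\sqrt\rho<1$. Since

$$|u|\,1\{|u|>\lambda\}\leqslant(1-c)^{-1}(|u|-c\lambda)_+,$$

the bound (12) holds up to the factor $(1-c)^{-1}$, with $c\lambda$ in place of $\lambda$. By (9) with $\tau=\sqrt{2\rho\log n}$, inequality (13) then holds up to a constant factor, with last term $2\sigma^2n^{-\rho}$. This again gives (10). $\square$

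## References

Cai, T.T., Brown, L.D., 1998. Wavelet shrinkage for nonequispaced samples. Ann. Statist. 26, 1783–1799.

Cai, T.T., Brown, L.D., 1999. Wavelet estimation for samples with random uniform design. Statist. Probab. Lett. 42, 313–321.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM, Philadelphia.

Donoho, D.L., 1995. De-noising by soft-thresholding. IEEE Trans. Inform. Theory 41, 613–627.

Donoho, D.L., Johnstone, I.M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

Hall, P., Turlach, B.A., 1997. Interpolation methods for nonlinear wavelet regression with irregularly spaced design. Ann. Statist. 25, 1912–1925.

Haris, A., Simon, N., Shojaie, A., 2018. Wavelet regression and additive models for irregularly spaced data. Advances in Neural Information Processing Systems 31. arXiv:1903.04631.

Johnstone, I.M., 2019. Gaussian Estimation: Sequence and Wavelet Models. Book draft, Stanford University.

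Porto, R., Morettin, P., Percival, D., Aubin, E., 2016. Wavelet shrinkage for regression models with random design and correlated errors. Braz. J. Probab. Stat. 30, 614–652.

Reiß, M., 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. Ann. Statist. 36, 1957–1982. arXiv:math/0607342.
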